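# Online Exp-Concave Optimization without Gradient Bounds in Nearly Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic method for online minimization of $\alpha$-exp-concave losses over an arbitrary convex body in $\mathbb R^d$, with logarithmic regret and no assumption on the size of the gradients. It uses one subgradient and amortized $\tilde O(d^2)$ arithmetic operations per round. It thus combines the cost of Online Newton Step, whose regret bound is linear in the Lipschitz constant, with the Lipschitz-free guarantee of exponential weights, whose cost per round is polynomial in the horizon $T$. For a rounded body given by a separation oracle, the regret is $O(\alpha^{-1}d\log d\,\log(dT))$. For explicit polytopes the factor $\log d$ disappears. We also prove that the oracle bound is tight: every deterministic learner that makes polynomially many oracle calls can be forced to have regret $\Omega(\alpha^{-1}d\log d\,\log T)$.

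## 1 Introduction

Exp-concavity is the standard condition behind logarithmic regret in online learning. It covers least squares, portfolio selection, mixture density estimation and the learning of quantum states. In round $t$ the learner picks a point $x_t$ in a convex body $K\subset\mathbb R^d$, and a loss $f_t$ is then revealed. The goal is to control

$$\mathrm{Reg}_T=\sup_{u\in K}\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$

Two classical methods are due to Hazan, Agarwal and Kale [11]. Exponential weights, which extends Cover's universal portfolio [4], has regret $O(\alpha^{-1}d\log T)$ with no further assumption. However, it integrates over $K$ against all past losses, and its sampling implementations [13] take time polynomial in $T$ in every round.

Online Newton Step (ONS) needs only $O(d^2)$ operations and a projection per round. Its regret bound is $O((\alpha^{-1}+GD)\,d\log T)$, where $G$ bounds the gradients and $D$ is the diameter of $K$. Variants with cheaper projections [18] keep the gradient bound. Unfortunately, $G$ is infinite for logarithmic losses. To our knowledge, it has remained open whether one method can have both advantages.

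Much work has addressed the case of portfolios, where $K$ is the simplex [21]. The methods of [17, 19, 22] have regret $d^2\,\mathrm{polylog}\,T$. VB-FTRL [12] has regret $O(d\log(T+d))$ at cost $\tilde O(d^2(T+d))$ per round. A recent note [23] obtains regret $O(d\log T)$ with time and memory polynomial in $d$ alone. There are also extensions to density matrices [22, 24]. These results are stated for one particular domain and one family of losses.

*Our method handles every exp-concave loss on every convex body, and it needs no barrier, projection or gradient bound.* When the body is known only through a separation oracle, our regret exceeds that of exponential weights by a factor $\log d$. We show that no efficient deterministic learner can avoid this factor.

Several ingredients have earlier sources. Incremental and stochastic Newton methods [20, 14] keep one quadratic model per summand and renew the models one at a time by rank-one updates. Atkinson and Vaidya [1] reset a reference slack once the slack has grown, and count constraints by a determinant. Restarts paid for by negative regret appear in [17, 22], implicit updates in [15], and gradient clipping in [5]. Our path-following step resembles the dual active-set method [9]. Our lower bound is in the spirit of the deterministic lower bounds for volume computation [8, 2].

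### 1.1 Basic definitions and notation

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $\|v\|_H=(v^\top Hv)^{1/2}$. Logarithms are natural. We count exact arithmetic operations, including square roots.

**Definition 1 (Exp-concavity).** A function $f:K\to(-\infty,\infty]$ is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave and not identically zero.

Let $x_t$ be interior to $K$, let $\nabla_t\in\partial f_t(x_t)$, and put $b_t(u)=1-\alpha\langle\nabla_t,u-x_t\rangle$. The concave function $\varphi=e^{-\alpha(f_t-f_t(x_t))}$ satisfies, for $s\in(0,1]$,

$$1+s(\varphi(u)-1)\le\varphi(x_t+s(u-x_t))\le e^{-\alpha s\langle\nabla_t,u-x_t\rangle}.$$

Letting $s\to0$ gives $\varphi\le b_t$. Hence, for all $u\in K$,

$$b_t(u)\ge0,\qquad \alpha\big(f_t(x_t)-f_t(u)\big)\le\log b_t(u).\tag{1}$$

**Definition 2 (Separation oracle).** Given $x$, the oracle either confirms that $x\in K$, or reports that $x\notin K$ and returns $g\ne0$ with $\langle g,u-x\rangle\ge0$ for all $u\in K$.

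We assume $B(0,r)\subseteq K\subseteq B(0,R)$ and rescale so that $R=1$. Put

$$\eta=\frac1{4dT},\quad \delta=\eta r,\quad L=\log\frac1\delta=\log\frac{4dTR}{r},\quad K_1=(1-\eta)K,\quad K_2=(1-2\eta)K.$$

Then $K_2+B(0,\delta)\subseteq K_1$ and $K_1+B(0,\delta)\subseteq K$. The problem is affine invariant, and a one-time deterministic polynomial-time rounding [10] gives $R/r=O(d^{3/2})$. After rounding, $L=O(\log(2dT))$.

The method accesses $K$ only through the following test.

**Definition 3 ($\gamma$-test).** Let $\gamma\ge1$. Given $x$ and $H\succeq I$, a $\gamma$-test does one of two things.

- It accepts, which guarantees that $x\in K_1$ and $\{y:\|y-x\|_H\le1/\gamma\}\subseteq K$.
- It returns a *cut*: a vector $g\neq0$ with $\langle g,u-x\rangle\ge-\frac12\|g\|_{H^{-1}}$ for all $u\in K_1$.

## 2 Re-anchored online Newton method

By (1), it is enough to handle losses $-\log a$ with $a$ affine. The method keeps a list of *terms*. Term $s$ consists of an affine function $a_s$ and an *anchor* $w_s>0$. We model $-\log a_s$ by

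$$q_s(x)=-\log w_s-z_s(x)+\frac{z_s(x)^2}{48},\qquad z_s(x)=\frac{a_s(x)}{w_s}-1 .$$

With $v_s=\nabla z_s$, the total model and its Hessian are

$$Q(x)=\frac12\|x\|^2+\sum_sq_s(x),\qquad H=I+\frac1{24}\sum_sv_sv_s^\top .$$

The iterate is the unconstrained minimizer of $Q$.

A quadratic model overestimates $-\log a_s$ once $a_s/w_s$ is large, and this is where ONS needs a gradient bound. We intervene when $a_s(x)=24w_s$. At that point $q_s$ has exactly the gradient of $-\log a_s$, and it lies more than 8 below it. Multiplying the anchor by 24 therefore preserves the gradient of $Q$ and raises its value by more than 8. We call this step *re-anchoring*. The gain pays for everything that the term has cost so far.

Let $J$ count the re-anchorings, and $N$ the completed insertions of cuts, since the last reset. Define

$$m=\max\{2,\log\gamma\},\qquad M=1700\,dL,\qquad C=J+\frac N4+\frac{\|x\|^2}4+\frac1{200}\sum_sz_s(x)^2 .$$

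To *reset* means to delete all terms and set $x=0$ and $J=N=0$.

> **Algorithm 1: Insert$(g)$**
>
> 1. Set $x_0=x$ and $\tau=0$. Throughout, $p$ denotes $\tau\langle g,x-x_0\rangle$.
> 2. If $C\ge2M$, reset and return. The insertion is abandoned.
> 3. Increase $\tau$ and move $x$ with $dx/d\tau=H^{-1}g$, until (i) $\tau+p=1$ or $p=\frac12$, or (ii) $z_s(x)=23$ for some $s$.
> 4. If (i) does not hold, pick one such $s$, set $w_s\leftarrow24w_s$, and go to step 2.
> 5. Append the term $a(y)=1+\theta\langle g,y-x_0\rangle$ with $\theta=\frac{\tau}{1-p}$ and anchor $w=\frac1{1-p}$.

> **Algorithm 2: Re-anchored Online Newton**
>
> Reset. For $t=1,\dots,T$:
>
> 1. While the test at $(x,H)$ returns a cut $g$, call Insert$\big(g/(\delta\|g\|)\big)$.
> 2. Play $x_t=x$ and receive $\nabla_t$.
> 3. Call Insert$(-\alpha\nabla_t/m)$.

### 2.1 Regret analysis

**Theorem 1.** *For every sequence of $\alpha$-exp-concave losses, Algorithm 2 with a $\gamma$-test satisfies*

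$$\mathrm{Reg}_T\le\frac{1+1700\,dL\max\{2,\log\gamma\}}{\alpha}.$$

*It performs $O((T+d)L)$ tests. Apart from the tests, it can be implemented with $O((T+d)d^2L^3)$ operations in total and $O(d^5L^2)$ numbers in memory.*

**Corollary 1.** *Let $T\ge d\ge2$. Each guarantee below is attained deterministically with amortized $O(d^2L^3)$ operations per round, plus the listed amortized cost of accessing $K$.*

| Access to $K$ | $\alpha\,\mathrm{Reg}_T$ | Access cost per round |
|---|---|---|
| Separation oracle | $O(dL^2)$ | $O(L)$ calls |
| Separation oracle | $O(dL\log d)$ | $O(dL)$ calls |
| $F$ linear inequalities | $O(dL)$ | $O(FdL)$ operations |

None of these bounds involves the gradients. On the simplex, the last row gives regret $O(d\log T)$ at cost $\tilde O(d^2)$ per round. The time bounds are amortized, the memory is larger than that of ONS, and we have not optimized the constants.

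## 3 Lower bound for deterministic methods

The second row of Corollary 1 cannot be improved, even with unlimited computation and full knowledge of the past losses.

**Theorem 2.** *There are constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $d^4\le T\le\exp(d^{1/4})$. Consider a deterministic learner that always plays in $K$ and makes at most $\exp(d^{1/4})$ calls to the separation oracle in total. Then there exist a body with $B(0,d^{-1/2})\subseteq K\subseteq B(0,d^{1/2})$, an oracle for it, and $\alpha$-exp-concave losses such that*

$$\mathrm{Reg}_T\ge c\,\alpha^{-1}d\log d\,\log T .$$

For large $d$ and $d^4\le T\le\exp(d^{1/5})$, Algorithm 2 stays within this budget of calls. In that range, the optimal regret of deterministic oracle-efficient learners is therefore $\Theta(\alpha^{-1}d\log d\log T)$. This is consistent with the guarantee for exponential weights, whose polynomial-time implementations are randomized. We leave open whether randomization can remove the factor $\log d$ at nearly quadratic cost.

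# Supplementary Material

## A Proofs for Algorithm 2

An *epoch* is the period from one reset to the next, or to the end of the game. A *segment* is one execution of step 3 of Algorithm 1, and it may have length zero. Every increase of $J$ or $N$ follows a check in step 2 that found $C<2M$. Hence, within an epoch,

$$J\le2M+1,\qquad N\le8M+1.\tag{2}$$

The lemmas below hold at every moment of an epoch. If an insertion is in progress, we complete it for the analysis by applying step 5 with the current $\tau$ and $p$. We call the resulting term *unfinished*.

At all times $0\le p\le\frac12$ and $\tau+p\le1$. So every newly appended term, unfinished or not, satisfies

$$0\le\theta\le\min\{1,2\tau\},\qquad a(x)=1+\frac p{1-p}=w,\qquad \nabla z=\tau g.\tag{3}$$

In particular $z(x)=0$, so the unfinished term does not change $C$. We write $p_s$ for the value of $p$ when term $s$ is appended.

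A re-anchoring replaces $H$ by a matrix $H'$ with $24^{-2}H\preceq H'\preceq H$. Consider an insertion with $j$ re-anchorings. Let $H_0$ be the matrix at its start and $H_+$ the matrix just before step 5. Since $\langle g,x-x_0\rangle=\int_0^\tau\|g\|^2_{H^{-1}}\,d\tau'$, we have

$$\tau^2\|g\|^2_{H_0^{-1}}\le p\le\tau^2\|g\|^2_{H_+^{-1}}\le24^{2j}\tau^2\|g\|^2_{H_0^{-1}}.\tag{4}$$

Finally, $b_t(x_t)=1$. The function $b_t$ is nonnegative on $B(x_t,\delta)$ and on the ellipsoid certified by the test. Thus

$$\|\alpha\nabla_t\|\le1/\delta,\qquad\|\alpha\nabla_t\|_{H_0^{-1}}\le\gamma.\tag{5}$$

In particular, every call Insert$(g)$ has $\|g\|\le1/\delta$.

### A.1 Three lemmas

**Lemma 1.** *If $\|u\|\le1$ and $a_s(u)>0$ for all $s$, then*

$$\sum_s\log a_s(u)\le1+2\sum_sp_s-8J-\frac{\|x\|^2}4-\frac1{200}\sum_sz_s(x)^2 .$$

*Proof.* We follow $\nabla Q(x)$ and $Q(x)$ through the epoch. Both start at zero.

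- At a re-anchoring we have $z_s=23$. The derivative of $q_s$ with respect to $a_s$ is $-1/(24w_s)$ both before and after it, where $w_s$ is the old anchor. The value of $q_s$ increases by $23-23^2/48-\log24>8$.
- Along a segment, $\frac d{d\tau}\nabla Q(x)=g$. So $\nabla Q(x)=\tau g$ throughout an insertion, and $\frac d{d\tau}Q(x)=\tau\|g\|^2_{H^{-1}}\ge0$.
- By (3), step 5 adds $-\tau g$ to the gradient and $\log(1-p)\ge-2p$ to the value.

Therefore $\nabla Q(x)=0$ and $Q(x)\ge8J-2\sum_sp_s$. By construction, $z_s(x)\le23$ for all $s$.

Fix a term and write $z=z_s(x)$, $y=1-z/24>0$ and $b=a_s(u)/w_s$. The inequality $yb-\log b\ge1+\log y$ gives

$$\begin{aligned}-\log a_s(u)-q_s(x)-\langle\nabla q_s(x),u-x\rangle&=-\log b+z-\frac{z^2}{48}+y(b-1-z)\\&\ge\log\Big(1-\frac z{24}\Big)+\frac z{24}+\frac{z^2}{48}=:\psi(z).\end{aligned}$$

We claim that $\psi(z)\ge z^2/200$ for $z\le23$. For $z\le12$ this follows from $\log(1-h)+h\ge-h^2$, which holds for $h\le\frac12$. On $[12,23]$ we have $\psi'(z)=\frac z{24}\big(1-\frac1{24-z}\big)\ge0$, so $\psi(z)\ge\psi(12)>2.8>23^2/200$.

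Summing over $s$ and using $\sum_s\nabla q_s(x)=-x$, we obtain

$$-\sum_s\log a_s(u)\ge Q(x)+\frac12\|x\|^2-\langle x,u\rangle+\frac1{200}\sum_sz_s(x)^2 .$$

It remains to use $\langle x,u\rangle\le1+\|x\|^2/4$. ∎

For a term $s$, let $\ell_s=\min\{1,\|\tau g\|^2_{H_+^{-1}}\}$, evaluated when the term is appended. By (4), $p_s\le\ell_s$.

**Lemma 2.** $\sum_s\ell_s\le J+336\,dL$.

*Proof.* The terms that have been re-anchored contribute at most $J$. List the remaining terms in order of insertion as $s_1,\dots,s_n$, and put

$$G_i=I+\frac1{24}\sum_{h\le i}v_{s_h}v_{s_h}^\top .$$

These terms have never changed, so $H_+\succeq G_{i-1}$ when $s_i$ was appended. Hence

$$\log\frac{\det G_i}{\det G_{i-1}}=\log\Big(1+\frac1{24}\|v_{s_i}\|^2_{G_{i-1}^{-1}}\Big)\ge\log\Big(1+\frac{\ell_{s_i}}{24}\Big)\ge\frac{\ell_{s_i}}{48}.$$

Since $\|v_{s_i}\|\le1/\delta$, we have $\log\det G_n\le d\log\big(1+n/(24d\delta^2)\big)$.

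By (2), $n\le T+8M+2$. Using $T\le1/(4\delta)$ and $L\le1/(e\delta)$, we get $n/(24d)\le209/\delta$. Since $\delta\le\frac14$, we also have $1+209\delta^{-3}\le\delta^{-7}$. So the listed terms contribute at most $48\cdot7dL=336\,dL$. ∎

**Lemma 3.** *Let $E$ be the set of rounds played so far in the current epoch. For every $u\in K_2$,*

$$\frac1m\sum_{t\in E}\log b_t(u)\le M-C .$$

*Proof.* We bound $\log a_s(u)$ from below for each kind of term.

*Terms from rounds.* Here $a_s(u)=1+\theta(b_t(u)-1)/m\ge\frac12$. By Bernoulli's inequality,

$$a_s(u)^m\ge1+\theta(b_t(u)-1)\ge\theta\,b_t(u).$$

Suppose the insertion was completed, with $j_s$ re-anchorings. If $\tau+p_s=1$, then $\theta=1$. Otherwise $p_s=\frac12$ and $\theta=2\tau$, and (4) and (5) give $1/\theta\le24^{j_s}\gamma$. Since $m\ge\max\{2,\log\gamma\}$ and $\log24<4$, in both cases

$$\log a_s(u)\ge\frac1m\log b_t(u)-2p_s-2j_s.\tag{6}$$

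*Terms from cuts.* Here $\|g\|=1/\delta$, and the point $u-\delta g/\|g\|$ lies in $K_1$. Definition 3 gives $\langle g,u-x_0\rangle\ge1-\frac12\|g\|_{H_0^{-1}}$. By (3) and (4),

$$a_s(u)\ge1+\theta-\sqrt{p_s}\ge1+\theta-2^{-1/2}.$$

Thus $\log a_s(u)\ge-\frac54$ always, and $\log a_s(u)\ge\frac14$ if $\theta=1$. A completed insertion has $\theta=1$ or $p_s=\frac12$, so it satisfies

$$\log a_s(u)\ge\frac14-3p_s.\tag{7}$$

*The unfinished term.* In either case above, $\log a_s(u)\ge-\frac54$. If the term belongs to a round $t$, then (5) gives $\frac1m\log b_t(u)\le\frac12\log(1+2/\delta)\le L$.

Adding these bounds and using $\sum_sj_s\le J$,

$$\sum_s\log a_s(u)\ge\frac1m\sum_{t\in E}\log b_t(u)+\frac N4-3\sum_sp_s-2J-\frac54-L .$$

Lemma 1 and then Lemma 2 now yield

$$\frac1m\sum_{t\in E}\log b_t(u)+C\le\frac94+L+5\Big(\sum_sp_s-J\Big)\le\frac94+L+1680\,dL\le M.\qquad∎$$

### A.2 Proof of Theorem 1

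An epoch that ends with a reset has $C\ge2M$. By Lemma 3, its set of rounds $E$ satisfies

$$\sum_{t\in E}\log b_t(u)\le-mM\qquad\text{for all }u\in K_2.\tag{8}$$

Since $-rx_t\in K$ and $b_t(x_t)=1$, we have $b_t(0)\ge r/(1+r)\ge\delta$. Taking $u=0$ in (8) shows that such an epoch contains at least $M/L$ rounds. So there are at most $1+TL/M$ epochs. Together with (2), this shows that the algorithm terminates and that the total number of tests, terms and re-anchorings is $O((T+d)L)$.

Apply (8) to the earlier epochs and Lemma 3 to the last one. This gives $\sum_{t\le T}\log b_t(u)\le mM$ for all $u\in K_2$.

For $u\in K$ we have $b_t((1-2\eta)u)\ge(1-2\eta)b_t(u)$, and $-T\log(1-2\eta)\le1$. By (1), $\alpha\,\mathrm{Reg}_T\le1+mM$. The bounds on time and memory are proved in Appendix C. ∎

### A.3 Proof of Corollary 1

An oracle for $K$ gives one for $K_1$ by scaling. We describe one test for each row of the table.

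1. Query $x$ for $K_1$, and return the oracle's vector if $x\notin K_1$. Since $H\succeq I$, this is a $\gamma$-test with $\gamma=1/\delta$.
2. The implementation maintains a matrix $W$ with $WW^\top=H^{-1}$. Its columns $W_i$ are orthonormal for $\|\cdot\|_H$. Query the $2d$ points $x\pm\frac12W_i$, as in the shallow-cut method [10]. If all of them lie in $K_1$, so does their convex hull, which contains $\{y:\|y-x\|_H\le1/(2\sqrt d)\}$. Otherwise the returned vector $g$ is a cut, because $|\langle g,W_i\rangle|\le\|g\|_{H^{-1}}$. So $\gamma=2\sqrt d$.
3. Write $K_1=\{y:\langle c_i,y\rangle+1\ge0,\ i\le F\}$. Accept if $\langle c_i,x\rangle+1\ge\frac12\|c_i\|_{H^{-1}}$ for all $i$, and otherwise return a $c_i$ that fails. This is a test with $\gamma=2$. After each rank-one change of $H$, the numbers $\|c_i\|^2_{H^{-1}}$ are updated in $O(Fd)$ additional operations. ∎

## B Proofs for the lower bound

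### B.1 Two lemmas

**Lemma 4.** *Let $P\subseteq\mathbb R^n$ be closed and convex, with standard Gaussian measure $\mu(P)>0$. Let $\xi$ be a standard Gaussian vector conditioned on $P$, with mean $c$ and covariance $\Sigma$. For every unit vector $v$:*

*(a) $\Sigma\preceq I$, and $\Pr[\langle v,\xi-c\rangle\ge t]\le e^{-t^2/2}$ for $t\ge0$;*

*(b) $\det\Sigma\ge e^{-n}\mu(P)^2$;*

*(c) the density of $\langle v,\xi\rangle$ is at most $(v^\top\Sigma v)^{-1/2}$.*

*Proof.* By the Brascamp–Lieb inequality [3], a density proportional to $e^{-\|\xi\|^2/2}$ times a log-concave function has covariance at most $I$. This applies to all exponential tilts of $\xi$. So the cumulant generating function of $\langle v,\xi-c\rangle$ at $\lambda$ is at most $\lambda^2/2$, which gives (a).

The density of $\xi$ is at most $(2\pi)^{-n/2}/\mu(P)$. Its entropy is therefore at least $\frac n2\log2\pi+\log\mu(P)$. The entropy is also at most $\frac12\log((2\pi e)^n\det\Sigma)$, which gives (b).

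Marginals of log-concave densities are log-concave, and a log-concave density on $\mathbb R$ with variance one is at most one [16, Lemma 5.5]. This gives (c). ∎

**Lemma 5.** *Given a subspace of dimension at least $n/2$ and at most $\exp(3n^{1/4})$ vectors $\omega$, the subspace contains a unit vector $v$ with $|\langle v,\omega\rangle|\le4n^{-3/8}\|\omega\|$ for all of them.*

*Proof.* A uniform unit vector $v$ in a $k$-dimensional subspace satisfies $\Pr[|\langle v,\omega\rangle|>t\|\omega\|]\le2e^{-kt^2/2}$ [6, Lemma 2.2]. Here this is at most $2\exp(-4n^{1/4})$, and a union bound applies. ∎

### B.2 Proof of Theorem 2

By scaling the losses we may take $\alpha=1$. All estimates below are for sufficiently large $d$. Let $n=\lfloor d/2\rfloor$ and write points as $(x,y)\in\mathbb R^n\times\mathbb R^{d-n}$. Set

$$\Phi=\Big\lfloor\frac{\log T}{2\log n}\Big\rfloor,\quad A=\Big\lfloor\frac{n\log n}{200}\Big\rfloor,\quad b=\lceil n^{1/4}\rceil,\quad\rho=4n^{1/8},\quad\varepsilon=16n^{-1/4},\quad\sigma=n^{-1/16}.$$

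Note that $\sqrt\Phi\le2n^{1/8}$ and $n^\Phi\le\sqrt T$.

**The adversary's state.** The adversary keeps a shrinking closed convex set $O$ and a growing finite set of *accepted* points in $O$. Initially $O=\{\|x\|\le1,\ \|y\|\le\sqrt\Phi\}$, and the accepted points are the $2d$ signed coordinate vectors. The body $K$ will be the final set $O$, so it lies between the two required balls.

Each play is first treated as a query, and a repeated query receives its earlier answer. At every moment, all answers and losses will be consistent with $K=O$. Every play must therefore be accepted, since the learner would otherwise play outside $K$ on that instance. There are at most $\exp(2n^{1/4})$ queries, plays and initial points in total.

**Phases.** There are up to $\Phi$ phases. A phase ends after $A$ rounds of a special kind, called *attacks*.

At the start of phase $j$, call the points accepted so far *old*. By Lemma 5, there is a unit vector $e_j\in\mathbb R^{d-n}$, orthogonal to $e_1,\dots,e_{j-1}$, such that $|\langle e_j,y\rangle|\le\frac12$ at all old points. With $u_0=0$, define

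$$\xi=n^j(x-u_{j-1}),\qquad\chi=1-\langle e_j,y\rangle,\qquad Y_j=\{y:\|y\|\le\sqrt\Phi,\ \langle e_i,y\rangle=1\text{ for }i\le j\}.$$

We describe points by $(\xi,y)$ during the phase.

The adversary also keeps a convex set $P$ of candidate values of $\xi$ for the comparator. Initially $P=B(0,\sqrt{2n})$, so $\mu(P)\ge\frac12$. When the phase or the game ends, it picks $\xi_j\in P$ and sets $u_j=u_{j-1}+n^{-j}\xi_j$. This keeps $\|u_j\|\le1$.

The phase is divided into *blocks*, with a new block starting after every $b$ attacks. There are at most $n/4$ blocks. The *center* of a block is the mean of the Gaussian conditioned on $P$ at the start of that block. Let $Z$ be the convex hull of the old points and of the sets $B(c,\rho)\times Y_j$, where $c$ ranges over the centers of the phase so far.

**Answering a query.** There are three cases.

- A query outside $O$ is rejected, with a hyperplane that separates it from $O$.
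- A query in $O\cap Z$ is accepted. We fix a representation of it as a convex combination of old points and of one point from each set $B(c,\rho)\times Y_j$. We call the latter points *witnesses*.
- A query in $O\setminus Z$ is rejected, using an affine function $\Lambda$ that is nonnegative on $Z$ and negative at the query. Let $g$ be the gradient of $\Lambda$ in $\xi$, and let $c$ be the current center. Update

$$O\leftarrow O\cap\{\Lambda\ge0\},\qquad P\leftarrow P\cap\{\langle g,\xi-c\rangle\ge-(\rho-1)\|g\|\}.$$

All accepted points lie in $Z$, so they remain in $O$. Since $\Lambda\ge0$ on $B(c,\rho)\times Y_j$,

$$\Lambda(\xi,y)\ge0\quad\text{whenever }\operatorname{dist}(\xi,P)\le1\text{ and }y\in Y_j.\tag{9}$$

**The set $P$ stays wide.** Each attack will keep at least a quarter of $\mu(P)$. By Lemma 4(a), the queries of one block remove in total at most a fraction

$$\exp\big(2n^{1/4}-(\rho-1)^2/2\big)\le\tfrac12\,4^{-b}$$

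of the measure that $P$ had at the start of the block. So a block with $i\le b$ attacks keeps a fraction at least $\frac124^{-i}$. At all times, therefore, $\mu(P)\ge2^{-1-n/4}4^{-A}$.

By Lemma 4(b), the current covariance satisfies $\det\Sigma\ge n^{-n/32}$. Since $\Sigma\preceq I$, at least $3n/4$ of its eigenvalues are at least $\sigma^2$.

**Choosing a loss.** The loss is $-\log a$, where $a$ is affine and nonnegative on $O$. Such a loss is 1-exp-concave. Let $\chi_t$ be the value of $\chi$ at the play.

If $4n^j\chi_t>\varepsilon$, the round is a *penalty*. We take $a=1-\chi/(2+\sqrt\Phi)$, which is positive on $O$.

Otherwise the round is an attack. Consider the span of the eigenvectors of $\Sigma$ with eigenvalue at least $\sigma^2$. Its vectors orthogonal to all centers of the phase so far form a subspace of dimension at least $n/2$. Apply Lemma 5 in this subspace to the offsets $\xi-c$ of the witnesses of the phase. We obtain a unit vector $v$ with $|\langle v,\xi\rangle|\le\varepsilon$ at every witness.

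Witnesses have $\chi=0$, and old points have $\|\xi\|\le2n^j\le4n^j\chi$. By convexity, every accepted point satisfies

$$|\langle v,\xi\rangle|\le\varepsilon+4n^j\chi.\tag{10}$$

By Lemma 4(c), the slab $|\langle v,\xi\rangle|<\sigma/4$ carries at most half of $\mu(P)$. Choose the sign of $v$ so that $\{\langle v,\xi\rangle\ge\sigma/4\}$ carries at least a quarter. Set

$$a=\varepsilon+\langle v,\xi\rangle+4n^j\chi,\qquad O\leftarrow O\cap\{a\ge0\},\qquad P\leftarrow P\cap\{\langle v,\xi\rangle\ge\sigma/4\}.$$

By (10), all accepted points remain in $O$, and $a\le4\varepsilon$ at the play.

If all phases finish, the remaining losses are zero and the oracle answers according to the final set $O$.

**The comparator.** Let $j^*$ be the last phase started, and put $u^*=(u_{j^*},\ e_1+\dots+e_{j^*})$. Fix $j\le j^*$. The $y$-component of $u^*$ lies in $Y_j$, so $\chi=0$ at $u^*$. In the coordinates of phase $j$, its $\xi$-component is within $\sqrt{2n}/(n-1)\le\sigma/8$ of $\xi_j$.

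So $u^*$ satisfies every inequality in (9). It has $a(u^*)\ge\sigma/8$ in every attack and $a(u^*)=1$ in every penalty. In particular $u^*\in K$. The regret against $u^*$ is

- at least $\log\frac{\sigma}{32\varepsilon}\ge\frac18\log n$ in each attack, and
- at least $\chi_t/(2+\sqrt\Phi)\ge n^{-3/8}T^{-1/2}$ in each penalty.

If all phases finish, the regret is at least $\frac18\Phi A\log n=\Omega(d\log d\log T)$. Otherwise there are at least $T-\Phi A\ge T/2$ penalties, and the regret is at least

$$\tfrac12n^{-3/8}\sqrt T\ge\tfrac12d^{13/8}\ge d\log d\log T.\qquad∎$$

## C Efficient implementation

We maintain a factor $W$ with $WW^\top=H^{-1}$, and the coefficients of the quadratic function $\sum_sz_s^2$. A change $H\leftarrow H+\kappa vv^\top$ is carried out as $W\leftarrow W(I+\kappa hh^\top)^{-1/2}$ with $h=W^\top v$. This is a rank-one update and costs $O(d^2)$. Evaluating $C$ and locating event (i) also cost $O(d^2)$.

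It remains to locate event (ii) without scanning all terms, and to bound the memory. Neither device below changes the iterates.

### C.1 Locating the next re-anchoring

Consider an epoch with $n$ insertions. Suppose a segment increases $\tau$ by $\Delta$ and $\langle g,x\rangle$ by $\Delta'$. Its length $\lambda$ in the norm $\|\cdot\|_H$ satisfies $\lambda^2=\Delta\Delta'$. So the squared lengths within one insertion sum to at most $p\le\frac12$. There are at most $n+J$ segments, and Cauchy–Schwarz with Lemma 2 gives

$$\sum\lambda=O\big(\sqrt{(n+M)M}\big).\tag{11}$$

Also $\|v_s\|^2_{H^{-1}}\le24$. Hence no $z_s$ changes by more than $\sqrt{12}<4$ along a segment, even if the segment is continued up to event (i).

**Bounds on speed.** For each term we keep a number $\sigma_s\ge\|v_s\|^2_{H^{-1}}$. It is set to the exact value just after the term is appended, and this value is at most $24\ell_s$. Appending other terms only decreases $H^{-1}$.

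A re-anchoring gives $H'^{-1}=H^{-1}+ee^\top$ for some vector $e$. We then add $\langle v_s,e\rangle^2$ to each $\sigma_s$, using the updated $v_s$. The total increase is at most $24\,e^\top H'e\le24$. So $\sum_s\sigma_s=O(M)$, and

$$\sum_s\sqrt{\sigma_s}=O\big(\sqrt{nM}\big).\tag{12}$$

**Lazy evaluation.** Let $\bar z_s$ be the last computed value of $z_s(x)$, plus $\sqrt{\sigma_s}$ times the length travelled since then. Thus $\bar z_s\ge z_s(x)$. We keep the terms in a heap, keyed by the cumulative length at which $\bar z_s$ reaches 17.

Before each segment, we recompute $z_s(x)$ for the terms with $\bar z_s\ge17$. Only these terms can trigger event (ii) in that segment, and each costs $O(d+L)$ to process. After each re-anchoring we recompute all terms and rebuild the heap, which costs $O(Mnd)$ per epoch.

The recomputations before segments are of two kinds.

- *Those with $z_s(x)\ge11$.* Since $C<2M$, there are at most $4M$ of them per segment.
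- *Those with $z_s(x)<11$.* Each lowers the nonnegative quantity $\sum_s(\bar z_s-z_s(x))$ by at least 6. A segment raises this quantity by at most $2\lambda\sum_s\sqrt{\sigma_s}$. By (11) and (12), there are $O((n+M)M)$ of them per epoch.

So an epoch costs $O((n+M)M(d+L))$. By Appendix A.2, the sum of $n+M$ over all epochs is $O((T+d)L)$. The total cost is therefore $O((T+d)d^2L^3)$.

### C.2 Forgetting terms

Let $\epsilon=1/(409M)$. Suppose that a set $\mathcal F$ of terms satisfies

$$z_s(y)^2\le\epsilon\Big(1+\|y\|^2+\sum_{h\in\mathcal F}z_h(y)^2\Big)\qquad\text{for all }y\in\mathbb R^d,\ s\in\mathcal F.\tag{13}$$

At the start of a segment $C<2M$, so the right side at $y=x$ is at most 1. No term of $\mathcal F$ can then reach 23 in that segment. By induction, none is re-anchored during the rest of the epoch. These terms can be removed from the heap and from storage, while their contributions stay in $H$ and $\sum_sz_s^2$.

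We find such sets by outlier removal [7]. Identify each $z_s$ with its coefficient vector in $\mathbb R^{d+1}$. A term that has never been re-anchored has $z_s=\langle v_s,\cdot-x'\rangle$, where $x'$ is the point at which it was appended. Since $\|x'\|\le\sqrt{8M}+1$, this vector has norm $O(\sqrt M/\delta)$. For any set of such terms in an epoch, it follows that $\log\det(I+\sum z_sz_s^\top)\le c_1dL$, with an absolute constant $c_1$.

Let $U=\lceil c_1dL/\epsilon\rceil=O(d^2L^2)$. Whenever $2Ud^2$ such terms are stored, split them into $2U$ groups of size $d^2$. Let $G_i$ be the sum of $z_sz_s^\top$ over group $i$, and put $G=I+\sum_iG_i$.

While some group in $G$ has $\operatorname{tr}(G^{-1}G_i)>\epsilon$, subtract it from $G$. By concavity of $\log\det$, each subtraction lowers $\log\det G\ge0$ by more than $\epsilon$. So at most $U$ groups are subtracted. The terms of the remaining groups have $z_s^\top G^{-1}z_s\le\epsilon$, which implies (13), and we forget them.

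This procedure costs $O(Ud^4+U^2d^2)$ and frees at least $Ud^2$ terms. That is $O(d^2L^2)$ per forgotten term, and $O((T+d)d^2L^3)$ overall. At most $2Ud^2+J$ terms are stored at any time, so the memory is $O(d^5L^2)$. This completes the proof of Theorem 1. ∎
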